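# A quasi-polynomial lower bound for choosing the entropy parameter in supervised discretization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how the discretization closest to the class partition in the generalized entropy metric $d_\beta$ depends on $\beta\in(1,2]$. In the worst case, a table of $n$ objects has $n^{\Theta(\log n)}$ discretizations that are uniquely optimal for some $\beta$. The lower bound uses two classes, one attribute with distinct values, and values of $\beta$ that approach 2. Under the Exponential Time Hypothesis, no algorithm decides in time $n^{o(\log n)}$ whether some $\beta$ has an optimal discretization whose majority classifier meets a given validation error. These errors have pseudo-dimension $\Theta(\log^2 n)$. In contrast, the greedy algorithm of Butterworth, Simovici, Santos and Ohno-Machado has polynomially many outputs and pseudo-dimension $O(\log n)$.

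*Keywords:* Generalized entropy; Discretization; Parameter selection; Parametric shortest paths

## 1. Introduction

Supervised discretization uses class labels to divide the range of a numerical attribute into intervals. Criteria for this task include conditional entropy [2] and distances between partitions [3]. Butterworth, Simovici, Santos and Ohno-Machado [1] proposed the greedy minimization of a distance $d_\beta$ derived from Daróczy's entropy [4]. The accuracy of their classifiers varied considerably with $\beta$, and they left open how to choose this parameter for a given data set.

We first fix the terminology. A *table* $S$ consists of $n$ objects with a class attribute $A$ and a numerical attribute $B$. We list the objects in increasing order of $B$. Let $\kappa_A$ be the partition into classes, and let $\pi_T$ be the partition into intervals defined by a set $T$ of cutpoints. For $\beta\in(1,2]$, the distance of [1] is

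$$d_\beta(\kappa_A,\pi_T)=\frac{\sum_{P\in\kappa_A}|P|^\beta+F_\beta(T)}{(1-2^{1-\beta})\,n^\beta},$$

where

$$F_\beta(T)=\sum_{Q\in\pi_T}\Big(|Q|^\beta-2\sum_{P\in\kappa_A}|P\cap Q|^\beta\Big).$$

We call $F_\beta(T)$ the *cost* of $T$, and each summand the cost of its interval. A set of cutpoints of least cost is *$\beta$-optimal*. The greedy algorithm of [1] repeatedly adds the best boundary point between classes, and stops when this would increase the distance.

The *majority classifier* of $T$ labels each interval by a most frequent class in it. Its number of errors on a validation table $V$ is denoted by $\mathrm{err}_V(T)$. Ties, here and in all algorithms, are broken by fixed rules that do not depend on $\beta$. We write $\log$ for $\log_2$.

**Example 1.1.** Let six objects with distinct values have the classes Y, N, Y, N, Y, N. For $\beta=1.5$, intervals of lengths $1,\dots,6$ cost approximately

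$$-1,\quad -1.17,\quad -2.46,\quad -3.31,\quad -4.87,\quad -6.09,$$

so the optimum has no cutpoint. For $\beta=2$, intervals of odd length cost $-1$ and the others cost $0$, so the optimum has all five cutpoints.

There are two natural ways to improve the method of [1]. One can replace the greedy search by exact minimization, since dynamic programming minimizes any cost that is additive over intervals [5,6]. One can also replace a few trial values of $\beta$ by the value with the least validation error. Either improvement alone needs only polynomially many comparisons of costs. We show that making both at once is quasi-polynomially hard under the Exponential Time Hypothesis.

The closest earlier results concern shortest paths whose edge lengths depend linearly on a parameter. Gusfield [7] proved that the shortest path in an $n$-vertex graph changes $n^{O(\log n)}$ times. Carstensen [8] gave a matching lower bound, which Mulmuley and Shah [9] simplified and Gajjar and Radhakrishnan [10] extended to planar graphs. These lower bounds choose each edge length freely and use numbers of superpolynomial magnitude. Our table is just a word of length $n$ in two letters, and the costs of all its intervals are determined by counts that are at most $n$.

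Balcan and Sharma [11] give upper bounds on the sample complexity of tuning a generalized entropy in top-down decision trees. The computational complexity of data-driven tuning is studied in [12]. We know of no earlier superpolynomial lower bound for the entropy parameter of a discretization.

Our main contribution is a simulation theorem: a two-class table of polynomial size can reproduce any parametric shortest path problem on a grid with quasi-polynomially bounded coefficients. All our lower bounds follow from it.

## 2. An analogue of Carstensen's result

We begin with the upper bounds. A *cell* is a point or an interval of parameter values.

**Theorem 2.1.** *For every table of $n$ objects, with any number of classes:*

1. *the range $(1,2]$ splits into $n^{O(\log n)}$ cells on each of which the family of $\beta$-optimal sets is constant;*
2. *the range $(1,2]$ splits into $n^{O(1)}$ cells on each of which the output of the greedy algorithm of [1] is constant.*

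**Proof.** See Appendix A.1. □

A *grid network* is a directed graph whose vertices are integer points and whose edges have the form $(i-1,y)\to(i,y\pm1)$. The edges with a given $i$ form the $i$th *stage*. The source is $(0,0)$, the sink also has ordinate $0$, and every vertex lies on a *path*, by which we mean a path from source to sink. An edge $E$ has length $a_E+b_E\lambda$, with rational coefficients. The *excess* of a path at $\lambda$ is its length minus the length of a shortest path. Some vertices other than the source and sink may be *marked*.

The next statement adapts the recursive constructions of [8–10]. We need it with smaller coefficients than those in [10], and with a guarantee for every real $\lambda$.

**Theorem 2.2.** *There is an integer $c$ with the following property. Let $m\ge1$, $p=2^{cm}$ and $U=p^{\log p}$. There are numbers $\lambda_\sigma\in[0,1/16]$, one for each truth assignment $\sigma$ of $m^2$ variables, such that the following holds. From any 3-CNF formula in these variables one can build, in time $2^{O(m)}$, a marked grid network with at most $p$ stages and $|a_E|,|b_E|\le U$, such that:*

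1. *At $\lambda_\sigma$, all paths except one, $R_\sigma$, have excess at least $1$. The paths $R_\sigma$ are distinct, and $R_\sigma$ avoids the marked vertices if and only if $\sigma$ satisfies the formula.*
2. *If the formula is unsatisfiable, every path that avoids the marked vertices has excess at least $1$ when $|\lambda|\le1/4$, and at least $U|\lambda|/2$ when $|\lambda|>1/4$.*

**Proof.** See Appendix A.2. □

We can now state the simulation theorem.

**Theorem 2.3.** *Let $p$ be a sufficiently large power of $2$ and let $U=p^{\log p}$. There is a number $\delta\in(0,1/U)$, depending only on $p$, for which the following holds with*

$$\beta(\lambda)=2-p^{-13}-\delta\lambda .$$

*Given a grid network with at most $p$ stages, $|a_E|,|b_E|\le U$, and $k$ marked vertices, one can build in polynomial time two-class tables $S$ and $V$ with $p^{O(1)}$ objects. The objects of $S$ have distinct values, and the paths $R$ correspond to distinct sets of cutpoints $T_R$ of $S$, such that:*

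1. *$\mathrm{err}_V(T_R)$ equals $k$ plus the number of marked vertices on $R$.*
2. *If $|\lambda|\le1$, every $\beta(\lambda)$-optimal set is $T_R$ for a path $R$ of excess less than $1$.*
3. *If $\beta\in(1,2]$ and $T$ is a $\beta$-optimal set with $\mathrm{err}_V(T)\le k$, then $\beta=\beta(\lambda)$ with $|\lambda|\le pU$, and $T=T_R$ for a path of excess at most $(1+\lambda^2)/p^2$.*

**Proof.** See Appendix A.3. □

**Theorem 2.4.** *Over tables with at most $n$ objects, the largest number of sets of cutpoints that are uniquely $\beta$-optimal for some $\beta\in(1,2]$ is $n^{\Theta(\log n)}$. The lower bound holds with two classes, distinct attribute values, and $2-n^{-\Omega(1)}<\beta<2$.*

**Proof.** The upper bound follows from Theorem 2.1. For the lower bound, apply Theorem 2.3 to a network of Theorem 2.2, built from any formula. The table has $2^{O(m)}$ objects. Each of the $2^{m^2}$ distinct sets $T_{R_\sigma}$ is the only optimum at $\beta(\lambda_\sigma)$. Take the largest $m$ for which this size bound is at most $n$. □

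## 3. Choosing the parameter

The *parameter selection problem* has as input tables $S$ and $V$, with at most $n$ objects in total, and an integer $k$. It asks whether there are $\beta\in(1,2]$ and a $\beta$-optimal set $T$ for $S$ with $\mathrm{err}_V(T)\le k$. The Exponential Time Hypothesis (ETH) [13] implies that satisfiability of 3-CNF formulas in $v$ variables cannot be decided in time $2^{o(v)}$.

**Theorem 3.1.** *Under ETH, the parameter selection problem cannot be solved in time $n^{o(\log n)}$. This holds even if there are two classes and the objects of $S$ have distinct values. It also holds if a fixed rule selects one optimal set for each $\beta$.*

**Proof.** Given a formula in $v$ variables, put $m=\lceil\sqrt v\,\rceil$ and apply Theorems 2.2 and 2.3. This takes time $2^{O(\sqrt v)}$ and gives $n=2^{O(\sqrt v)}$. If $\sigma$ satisfies the formula, the unique optimum at $\beta(\lambda_\sigma)$ makes $k$ errors.

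Suppose that the formula is unsatisfiable and that some optimal set makes at most $k$ errors. By Theorem 2.3 it is $T_R$, where $R$ avoids the marked vertices and has excess at most $(1+\lambda^2)/p^2$ for some $|\lambda|\le pU$. For $|\lambda|\le1/4$ this excess is less than $1$. For $|\lambda|>1/4$ it is at most

$$17\lambda^2/p^2\le 17U|\lambda|/p<U|\lambda|/2 .$$

Both cases contradict Theorem 2.2. An algorithm with running time $n^{o(\log n)}$ would therefore decide satisfiability in time $2^{o(v)}$. □

In the other direction, the proof of Theorem 2.1 enumerates the cells and an optimum on each. Suppose that finding, ordering and testing signs at zeros of sums $\sum_j c_jj^\beta$ count as unit operations. Then the best $\beta$ for the exact method is found in $n^{O(\log n)}$ operations, and the best $\beta$ for the greedy method in $n^{O(1)}$. We do not bound the bit complexity of these operations.

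One may also learn $\beta$ from a collection of data sets, as in [11]. Let $e_\beta(S,V)$ be the validation error of a method run with parameter $\beta$. Its *pseudo-dimension* is the largest $r$ for which there are pairs $(S_i,V_i)$ with at most $n$ objects each, and thresholds $k_i$, such that the $r$ inequalities $e_\beta(S_i,V_i)\le k_i$ take all $2^r$ patterns of truth values as $\beta$ ranges over $(1,2]$.

**Theorem 3.2.** *The pseudo-dimension is $\Theta(\log^2 n)$ for exact minimization of $d_\beta$, already with two classes. It is $O(\log n)$ for the greedy algorithm.*

**Proof.** The upper bounds use a standard count (see [11]). If each pair gives at most $M$ cells, then $r$ pairs give $O(rM)$ patterns. Hence $2^r=O(rM)$ and $r=O(\log M)$, and Theorem 2.1 applies.

For the lower bound, apply Theorems 2.2 and 2.3 to each of the $m^2$ formulas that consist of a single variable. The numbers $\beta(\lambda_\sigma)$ do not depend on the formula. At $\beta(\lambda_\sigma)$, the $i$th pair meets its threshold exactly when $\sigma$ makes the $i$th variable true. Each pair has $2^{O(m)}$ objects. □

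## 4. Conclusions and open problems

Exact minimization of $d_\beta$ has a price when $\beta$ must also be chosen. In the worst case it raises the number of outputs from polynomial to $n^{\Theta(\log n)}$, and the pseudo-dimension from $O(\log n)$ to $\Theta(\log^2n)$. Under ETH, no characteristic of the data that is computable in polynomial time determines the best validation error of the exact method on all inputs.

Our hard values of $\beta$ approach $2$. We do not know how many optimal discretizations a two-class table can have when $\beta$ stays in a fixed closed subinterval of $(1,2)$. The construction also needs very precise counts, and it would be useful to know whether randomly sampled tables have polynomially many cells in expectation.

## Appendix A. Proofs of Theorems

### A.1. Proof of Theorem 2.1

Call a function $\sum_{j=1}^nc_jj^\beta$ a *power sum*. A nonzero power sum has fewer than $n$ real zeros, as one sees by dividing by one term, differentiating, and using Rolle's theorem inductively. Hence $M$ power sums split a cell into at most $2nM+1$ cells on which all their signs are constant.

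The first part follows Gusfield's doubling argument. For positions $u\le v$ in the table, let $\mathcal O_i(u,v)$ be the family of cheapest divisions of the objects between $u$ and $v$ into at most $2^i$ intervals. The families $\mathcal O_0$ do not depend on $\beta$.

Suppose that all the families $\mathcal O_i$ are constant on a cell, so that their costs are power sums there. The members of $\mathcal O_{i+1}(u,v)$ are the concatenations of members of $\mathcal O_i(u,s)$ and $\mathcal O_i(s,v)$, for those $s$ that minimize the total cost. These choices are determined by the signs of at most $(n+1)^4$ power sums. After $\lceil\log n\rceil$ rounds there are $n^{O(\log n)}$ cells.

For the second part, the change of cost caused by cutting an interval at a point is one of $O(n^3)$ power sums. Their signs and the signs of their differences determine the whole greedy run, which gives $O(n^7)$ cells. The optional early exit of [1], taken when the improvement is at most 1%, adds $O(n)$ comparisons of power sums on each cell, so the bound remains polynomial. □

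### A.2. Proof of Theorem 2.2

Put $q=2^m$, $M=16q$, $Z=4qM$ and $X=3Z^2qM$. A vertex with ordinate $2x$ is said to have *state* $x$. A charge on a vertex is added to the lengths of the edges that leave it.

**Steps.** A *step* with parameters $K\ge|w|$ has $2M$ stages, with both edges present at every reachable vertex. In its $i$th stage, upward edges have length $(K+w/2)(2i-2M-1)$ and downward edges have length $0$. Entering at state $x$ is charged $wx^2/2$, and leaving at state $x'$ is charged $-wx'^2/2$.

A passage from $x$ to $x+d$, where $|d|\le M$, goes up $M+d$ times. The shortest such passage makes its upward moves first. Its length is

$$Kd^2-wxd+\text{constant},$$

and every other passage with the same ends is longer by at least $2K+w\ge K$.

**Gadgets.** The gadget $\Gamma_0(w)$ has no stages and charges $w\lambda x$ at state $x$. For $j\ge1$ and $P\in\{M,4M\}$, put $K=8XM(|w|+1)$ and let $\Gamma_j^P(w)$ be the series

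$$\Gamma_{j-1}\big(P(w+2K)\big),\qquad\text{a step with parameters }K,w,\qquad\Gamma_{j-1}(-2PK).$$

Here $\Gamma_j$ stands for $\Gamma_j^M$. A gadget of level $j\le m$ has fewer than $q$ steps. Each component built below starts at state $0$ and has at most $3Z^2q$ steps, so all states lie in $[-X,X]$.

Put $\theta_0=\lambda$. Call $\lambda$ *$j$-regular* if $|\theta_0|\le1/4$ and there are integers $r_1,\dots,r_j$ for which the numbers $\theta_i=M\theta_{i-1}-r_i$ satisfy $|\theta_i|\le1/4$. In that case put $s_0=0$ and $s_i=2s_{i-1}+r_i$. Note that $|s_i|\le qM$.

In the next lemma, the excess of a passage is measured against the shortest passage from the same initial state, with free final state.

**Lemma A.1.** *Let $\lambda$ be $(j-1)$-regular, and let $\Gamma_j^P(w)$ be entered at state $x$.*

*(a) A passage of excess less than $K/4$ ends at $x+2s_{j-1}+d$, where $|d-P\theta_{j-1}|\le1$.*

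*(b) If $|P\theta_{j-1}-r|\le1/4$ for an integer $r$, there is only one such passage. It has $d=r$, and its length is $w(P\theta_{j-1}-r)x$ plus a term independent of $x$.*

**Proof.** Write $\theta=\theta_{j-1}$. By induction, the shortest passage of $\Gamma_{j-1}(w')$ from a state $x$ ends at $x+s_{j-1}$ and has length $w'\theta x$ plus a constant. Every other passage has excess at least $2XM|w'|$. For $j=1$ these statements are immediate.

A passage that is not shortest in the right gadget, or that orders the moves of the middle step differently, can therefore be improved by at least $K$.

Suppose that the step is entered at $x'$, moves by $d$, and is followed by a shortest passage. The part of their length that depends on $x'$ is $-(wd+2PK\theta)x'$, which varies by at most $K/4+XPK$. A deviation in the left gadget costs at least $2XMPK$, so undoing it also gains at least $K$.

The remaining passages are determined by $d$. With $x'=x+s_{j-1}$, their lengths are

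$$wP\theta x+K(d-P\theta)^2-wx'd$$

plus a term independent of $x$ and $d$. Moreover, $|wx'd|\le K/8$ and $|P\theta|\le M$.

If $|d-P\theta|>1$, the integer nearest to $P\theta$ is better by at least $3K/4-K/4$. This proves (a). In (b), every $d\neq r$ is worse than $r$ by at least $K/2-K/4$, and substituting $d=r$ gives the stated length. □

Divide the variables into $m$ groups of $m$. An $m$-regular $\lambda$ defines an assignment, in which group $j$ receives the binary digits of $s_j\bmod q$. Each assignment $\sigma$ arises from exactly one number

$$\lambda_\sigma=\sum_{i=1}^m r_iM^{-i},\qquad 0\le r_i<q .$$

For these numbers, $0\le\theta_i<1/16$ for all $i$.

**The network.** We join the following components in series.

- *A test for each $j\le m$.* It consists of $\Gamma_j^{4M}(0)$ and two copies of $\Gamma_{j-1}(0)$. Final states that are not divisible by $4$ are marked.
- *A component for each clause.* Let the variables of the clause lie in groups $j_1,j_2,j_3$, with repetitions allowed. Take $Z^2$ copies of $\Gamma_{j_1}(0)$, $Z$ copies of $\Gamma_{j_2}(0)$ and one copy of $\Gamma_{j_3}(0)$. A final state has at most one representation $Z^2s+Zs'+s''$ with $|s|,|s'|,|s''|\le qM$. Mark it if the residues of $s,s',s''$ modulo $q$ make the three respective literals false.
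- *Two guards.* Each has two stages and two passages. The lower passage has length $0$ and a marked middle vertex. The upper passage has length $U(\lambda-1/8)$ in one guard and $U(-\lambda-1/8)$ in the other.

After each test and each clause component we add $2X$ stages of length zero. In these stages the only edge goes down from a positive ordinate and up from any other ordinate, so every path returns to state $0$.

There are $2^{O(m)}$ stages. Each level of the recursion multiplies $|w|+1$ by at most $2^{O(m)}$, so the coefficients outside the guards are $2^{O(m^2)}$. A large enough $c$ gives the required bounds.

For regular $\lambda$, the shortest length through $\Gamma_j(0)$ does not depend on the initial state. The excess of a path is then the sum of its excesses in the individual gadgets and guards. At $\lambda_\sigma$, Lemma A.1(b) applies everywhere, with $r=4r_j$ in the first gadget of the $j$th test. Both guards prefer the upper passage by at least $U/16\ge1$. The shortest path determines all the digits $r_j$, passes all tests, and meets a mark exactly in the clauses that $\sigma$ falsifies. This proves the first assertion.

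For the second, consider a path that avoids the marks. If $|\lambda|>1/4$, one guard contributes excess at least $U(|\lambda|-1/8)\ge U|\lambda|/2$.

Suppose instead that $|\lambda|\le1/4$ and that the excess is less than $1$. If $\lambda$ is $(j-1)$-regular, the $j$th test ends at $4s_{j-1}+d$ with $|d-4M\theta_{j-1}|\le1$. This state is unmarked, so $r_j=d/4$ is an integer and $\lambda$ is $j$-regular. By induction $\lambda$ is $m$-regular. The clause components now show that its assignment satisfies the formula. □

### A.3. Proof of Theorem 2.3

We build a table in which an optimal set must take one cutpoint from each of a sequence of short zones. We then position the available cutpoints so that the costs reproduce the network.

Fix a large integer $h$, then a large integer $D$, and let $p$ be large. Put

$$\gamma=2-\beta,\qquad \gamma_0=p^{-13},\qquad \ell=p^3,\qquad \varepsilon=p^{-D},\qquad \delta=\varepsilon^2/U .$$

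Thus $\beta=\beta(\lambda)$ means $\gamma=\gamma_0+\delta\lambda$. The notation $O^*(\cdot)$ hides a factor $p^{O(1)}$ whose exponent does not depend on $D$. A fixed positive power of $\varepsilon$ outweighs any such factor when $D$ is large.

We measure counts in units of $\varepsilon^{-10}$ objects, which multiplies all costs by a common positive factor. An interval with $z+w$ objects of one class and $z-w$ of the other, where $w\ge0$, has cost

$$\Phi(z,w)=(2z)^\beta-2(z+w)^\beta-2(z-w)^\beta .$$

At $\beta=2$ this equals $-4w^2$. Put $f=\Phi/\gamma$. Near the set $w=h$, $h+1\le z\le h+2$, the function $f+4w^2/\gamma$ extends smoothly to $\gamma=0$, and

$$\begin{aligned}
f_z&=-4\big(2z\ln 2z-(z+w)\ln(z+w)-(z-w)\ln(z-w)\big)+O(\gamma),\\
f_{zz}&=-4\ln\frac{4z^2}{z^2-w^2}+O(\gamma),\qquad\qquad f_w=-\frac{8w}{\gamma}+O(1).
\end{aligned}\tag{1}$$

In particular, $f_z$ and $f_{zz}$ are negative and bounded away from zero for small $\gamma$. For $\gamma\in I=[\gamma_0/2,2\gamma_0]$, all derivatives of $f$ of bounded order are $O^*(1)$ in this region.

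#### A.3.1. The table

The table is a word in Y and N, and its $i$th object has value $i$. We describe a position by its *abscissa* and *height*. These are half the sum and half the difference of the numbers of Y's and N's that precede it.

Let $L\le p^4$ be $\ell$ times the number of stages. We use *zones* numbered $-4,\dots,L$, and *segment* $i$ lies between zones $i-1$ and $i$. Put $\mu_i=2$ if $i>0$ and $\ell/4<(i\bmod\ell)\le3\ell/4$, and $\mu_i=1$ otherwise. Let $z_i=h+\mu_i$.

Each zone contains $O(p)$ positions, called *ports*. The port $(t,e)$ of zone $i$ has abscissa $z_{-3}+\dots+z_i+t$. Its height is $e$ for even $i$ and $h-e$ for odd $i$. The numbers $t$ and $e$ will be multiples of $\varepsilon^{10}$ of size $O^*(\varepsilon)$, and any two ports of a zone will satisfy $|e-e'|<|t-t'|$. Zones $-4,-2,0,L$ have the single port $(0,0)$. Zones $-4$ and $L$ are the ends of the word.

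The interval from port $(t',e')$ of zone $i-1$ to port $(t,e)$ of zone $i$ has cost

$$\Phi(z_i+t-t',\;h-e-e').$$

Its majority class, which we call the class of segment $i$, is Y for odd $i$ and N for even $i$.

The ports determine the word as follows.

- Between consecutive ports of zone $i$, write a run of the class of segment $i+1$, followed by a run of the class of segment $i$.
- Between the last port of zone $i-1$ and the first port of zone $i$, write all minority objects in one *middle run*. Put half of the majority objects, up to rounding, on each side of it.

A *selection* is a set of cutpoints that consists of one port from each zone other than the two ends.

**Lemma A.2.** *For $\gamma\in I$, every optimal set is a selection.*

**Proof.** We start with the boundary point argument of [1]. The function $x\mapsto(x+y)^\beta-2x^\beta$ is strictly concave. A cutpoint inside a run can therefore be moved by one object, in one of the two directions, so as to lower the cost. Hence every cutpoint of an optimal set lies in a zone or at an end of a middle run.

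The word has length $O(L)$, and $|x^\beta-x^2|=O(\gamma xL^2)$ for $0\le x=O(L)$. So the cost of every discretization is $-4\sum w^2+O(\gamma L^3)$, and the error term is $O(1/p)$.

Up to $O^*(\varepsilon)$, the zones have heights $0$ and $h$, and the ends of the middle runs have heights in $[(h-1)/2,(h+1)/2]$. Consider two successive zones that contain cutpoints, counting the ends of the word as cutpoints, and suppose that they are $j$ segments apart. Up to $O^*(\varepsilon)$, the intervals between them contribute to $\sum w^2$ at most $h^2$ if no middle run is cut, and at most $(h+1)^2/2+2j-1$ otherwise. This is at most $jh^2-1$, unless $j=1$ and no middle run is cut. Intervals inside zones contribute $O^*(\varepsilon)$, and a selection attains $h^2$ for each segment. Thus an optimal set cuts every zone and nothing else.

Suppose that a zone has several cutpoints. The stretch between the first and the last has length $2z=O^*(\varepsilon)$, and its intervals have total cost at least $-(2z)^\beta=-z\,O^*(\varepsilon^{1/2})$. Merge the stretch into the neighboring long interval whose class is a most frequent class of the stretch. The first coordinate of that interval grows by $z$, and the second does not decrease. By (1) its cost falls by $\Omega(\gamma z)$, which contradicts optimality.

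Finally, suppose that the single cutpoint of a zone is not a port. Moving it back to the preceding port transfers objects from an interval where their class is the minority to one where it is the majority. By (1), $\Phi_z-\Phi_w>0$ and $\Phi_z+\Phi_w<0$, so both costs fall. □

#### A.3.2. Placing the ports

Zone $j\ell$ has a port for each vertex $(j,y)$, with *label* $2y$. Each zone strictly between $(j-1)\ell$ and $j\ell$ has a port for each edge $(j-1,y)\to(j,y')$, with label $y+y'$. The ports of an edge and of its two ends form its *track*. A path thus selects one port in each of the zones $0,\dots,L$.

Define the functions of $\gamma$

$$u_i=f_z(z_i,h),\qquad v_i=-f_w(z_i,h),\qquad c_i=-\tfrac12f_{zz}(z_i,h).$$

By (1), each $c_i$ is positive and bounded away from zero. For an edge $E$, renumber the ports of its track as $(t_0,e_0),\dots,(t_\ell,e_\ell)$, and put

$$C_E(\gamma)=\sum_{i=1}^{\ell}\big[f(z_i+t_i-t_{i-1},\,h-e_i-e_{i-1})-f(z_i,h)\big]-u_1(t_\ell-t_0)-2\varepsilon^2c_1(\gamma_0).$$

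The terms $u_1(t_\ell-t_0)$ telescope along a path $R$. The cost of its selection to the right of zone $0$ is therefore $\gamma\sum_{E\in R}C_E(\gamma)$, plus a term independent of $R$.

**Lemma A.3.** *The ports can be placed so that the following holds for $\gamma=\gamma_0+\delta\lambda$ with $|\lambda|\le pU$.*

*(a) Every cheapest choice of ports in zones $0,\dots,L$ follows a path.*

*(b) Every edge satisfies $C_E(\gamma)=\delta^2\big(a_E+b_E\lambda+O^*(\varepsilon^2)(1+\lambda^2)\big)$.*

**Proof.** The *jet* of a function of $\gamma$ is the vector of its value and its derivative at $\gamma_0$. We shall bring the jet of each $C_E$ within $\eta=\varepsilon^2\delta^2$ of the target $(\delta^2a_E,\delta b_E)$.

*Step 1: the initial placement.* For $0<i<L$, give the port with label $x$ in zone $i$ the coordinates

$$t=(-1)^i\varepsilon x,\qquad e=\frac{2(c_i+c_{i+1})t^2-(u_i-u_{i+1})t}{v_i+v_{i+1}}\bigg|_{\gamma=\gamma_0}.\tag{2}$$

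Round $e$ to a multiple of $\varepsilon^{10}$, treating equal expressions alike. Then $t=O(p\varepsilon)$ and $e=O(\gamma_0p\varepsilon)$. Taylor's formula gives

$$f(z_i+d,h-s)-f(z_i,h)=u_id+v_is-c_id^2+O\big(s^2/\gamma+|sd|+|d|^3\big).$$

For a choice of ports with labels $x_i$, the alternating signs in (2) give

$$-(t_i-t_{i-1})^2=\varepsilon^2(x_i-x_{i-1})^2-2t_i^2-2t_{i-1}^2 .$$

The value of $e$ in (2) cancels the terms that involve a single port. At $\gamma_0$, the cost of the choice divided by $\gamma_0$ is therefore

$$\text{constant}+\varepsilon^2\sum_{i=1}^Lc_i(x_i-x_{i-1})^2+O(\varepsilon^2/p^7),\tag{3}$$

because $L\gamma_0p^2\le p^{-7}$. The same computation on one track gives $C_E(\gamma_0)=O(\varepsilon^2/p^7)$.

A vertex label and an edge label in adjacent zones differ by $1$ if the vertex is an end of the edge, and by at least $3$ otherwise. Different edges of a stage have labels at least $2$ apart. So all paths give the same value to the sum in (3), and every other choice increases it by $\Omega(1)$.

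*Step 2: installing switches.* The necessary precision comes from differences of high order. This device goes back to Prouhet, and it was used in [14] to produce nearly equal sums of square roots.

Fix a track and $\mu\in\{1,2\}$. Consider its even zones $i$ with $0<i<\ell$ and $\mu_i=\mu_{i+1}=\mu$. There are at least $\ell/5$ of them. If we add $y$ to the coordinate $t$ of the track's port in such a zone, the two adjacent intervals contribute

$$\Psi(y)=f(z'+y,w')+f(z''-y,w')$$

to $C_E$. Here $z',z''=h+\mu+O^*(\varepsilon)$ and $w'=h+O^*(\varepsilon)$. The function $\Psi$ is exactly the same for all these zones. No two even zones are adjacent, so the effects of their shifts add exactly.

A *switch* of even order $r\ge4$ and pitch $\tau$ uses $2^{r-1}$ of these zones. In one setting, $\binom rj$ ports are shifted by $j\tau$ for each odd $j$. In the other setting, the same is done for each even $j$. Changing the setting changes $C_E$ by plus or minus

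$$\Delta=\sum_{j=0}^r(-1)^j\binom rj\Psi(j\tau)=\tau^r\int_{[0,1]^r}\Psi^{(r)}\big(\tau(s_1+\dots+s_r)\big)\,ds .$$

For even $r\ge4$,

$$\partial_z^rf=\varphi_r\big(2^\beta z^{\beta-r}-2(z+w)^{\beta-r}-2(z-w)^{\beta-r}\big),\qquad \varphi_r=\beta(\beta-1)\prod_{j=3}^{r-1}(j-\beta).$$

Suppose that $r\le\log p$ and $\tau\le\varepsilon$. Then $z-w=\mu+O^*(\varepsilon)$ throughout the integral. After division by $\mu^{\beta-r}$, the first two terms in the bracket and their derivatives in $\gamma$ are $O(h^{-2}\ln h)$. For large $h$ it follows that

$$\Delta=-4\varphi_r\tau^r\mu^{\beta-r}(1+\rho(\gamma)),\qquad |\rho|,|\rho'|\le1/100 .$$

The jet of $\Delta$ is therefore

$$\Delta(\gamma_0)\,\big(1,\;\varphi_r'/\varphi_r-\ln\mu+\xi\big),\qquad|\xi|\le1/50,\tag{4}$$

where $\varphi_r'/\varphi_r=O(\log r)$.

Let $\nu$ run through the powers of $2$ from $\varepsilon^5$ down to $\eta/p$. There are at most $3\log^2p$ of them. For each $\nu$, let $r$ be the largest multiple of $4$ with $\nu\le\varepsilon^{5r/4}$. Then $4\le r\le\log p$ and $\varepsilon^{5/2}\le\nu^{1/r}\le\varepsilon^{5/4}$.

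For each $\mu$, solve $4\varphi_r\tau^r\mu^{\beta-r}=\nu$ at $\gamma_0$. Since $1\le\varphi_r\le r^r$, the solution lies in $[\varepsilon^3,2\varepsilon^{5/4}]$. After rounding $\tau$ to a multiple of $\varepsilon^{10}$, we have $\nu/2\le|\Delta(\gamma_0)|\le2\nu$.

For each pair $(\nu,\mu)$, install $2p$ such switches, with $p$ in each setting. They use $O(p^2\log^2p)$ zones, which is fewer than $\ell/5$.

All these shifts are $O^*(\varepsilon^{5/4})$ and occur in zones with $u_i=u_{i+1}$. Whatever the settings, they change the expressions of Step 1 by $O^*(\varepsilon^{9/4})$. Thus (3) and the bound on $C_E(\gamma_0)$ remain valid.

We also have

$$C_E,\;C_E',\;C_E''=O^*(\varepsilon^2)\quad\text{on }I.\tag{5}$$

To see this, it suffices to examine the part of $C_E$ that is linear in the port coordinates. Put $\bar u=u_{\ell/4}-u_{\ell/4+1}$ and $\bar v=v_{\ell/4}+v_{\ell/4+1}$. Outside zones $\ell/4$ and $3\ell/4$, we have $u_i=u_{i+1}$ and $e_i=O^*(\varepsilon^2)$. Those two zones contribute

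$$\bar u\,(t_{\ell/4}-t_{3\ell/4})+\bar v\,(e_{\ell/4}+e_{3\ell/4}).$$

They have the same parity, so by (2) both brackets are $O^*(\varepsilon^2)$. This proves (5).

*Step 3: a coarse correction.* We now move the track's port in zone $\ell/4$. The derivative of the jet of $C_E$ with respect to the coordinates $(t,e)$ of this port is $H+O^*(\varepsilon)$, where the columns of $H$ are the jets of $\bar u$ and $\bar v$. By (1) and the smoothness of $f+4w^2/\gamma$,

$$\bar u=\Theta(1),\qquad \bar u'=O(1),\qquad \bar v=16h/\gamma_0+O(1),\qquad \bar v'=-16h/\gamma_0^2+O(1).$$

Hence $|\det H|=\Theta(\gamma_0^{-2})$ and $H^{-1}=O^*(1)$.

Let $\mathbf d$ be the target minus the present jet. By (5), $\|\mathbf d\|=O^*(\varepsilon^2)$. Move the port by $H^{-1}\mathbf d$, rounded to multiples of $\varepsilon^{10}$. The new discrepancy is $O^*(\varepsilon)\|\mathbf d\|+O^*(\varepsilon^{10})$. Four such moves reduce it to $O^*(\varepsilon^6)$.

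The total displacement $(t^\circ,e^\circ)$ is $O^*(\varepsilon^2)$, so (5) is preserved. At $\gamma_0$, the displacement adds $\bar ut^\circ+\bar ve^\circ+O^*(\varepsilon^3)$ to (3) for every choice that uses this port, whatever its neighbors are. This amount is $O(\varepsilon^2/p^7)$, because $C_E(\gamma_0)$ has that order both before and after the correction. A choice uses at most $p$ corrected ports, so (3) holds with error $O(\varepsilon^2/p^6)$.

*Step 4: a fine correction.* We treat the values of $\nu$ in decreasing order, maintaining $\|\mathbf d\|\le2\nu\log p$. This holds at the start, when $\nu=\varepsilon^5$.

By (4), the jets of the two kinds of switches for $\nu$ have norm at most $\frac12\nu\log p$. Their determinant has absolute value at least

$$(\nu/2)^2(\ln2-1/25)\ge\nu^2/8 .$$

So $\mathbf d$ is a combination of them with coefficients of absolute value at most $8\log^2p<p-1$. Replace each coefficient by an integer within distance $1$, and change that many switches in the appropriate direction. The new discrepancy is at most $\nu\log p$, as required for $\nu/2$. At the end it is at most $\eta$.

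Steps 2–4 move only ports that belong to a single track, so the tracks can be treated independently. All displacements are $o(\varepsilon)$, so any two ports of a zone satisfy $|e-e'|<|t-t'|$.

Now let $|\lambda|\le pU$, that is, $|\gamma-\gamma_0|\le p\varepsilon^2$. Taylor's formula and (5) give (b). Passing from $\gamma_0$ to $\gamma$ changes the difference of the costs of two choices, divided by $\gamma$, by $O^*(\varepsilon)\cdot p\varepsilon^2=o(\varepsilon^2)$. The gap of order $\varepsilon^2$ in (3) survives, which gives (a). □

#### A.3.3. Excluding the other values of β

Zones $-3$ and $-1$ test the parameter. Each has the two ports $(0,0)$ and $(\varepsilon^3,\theta\varepsilon^6)$, with $\theta$ chosen below. Their neighboring zones have a single port. With $z=h+1$, the cost of the second port minus that of the first is

$$\Phi(z+\varepsilon^3,h-\theta\varepsilon^6)+\Phi(z-\varepsilon^3,h-\theta\varepsilon^6)-2\Phi(z,h).$$

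The function $(\Phi+2z)/(\beta-1)$ extends smoothly to $\beta\in[1,2]$. Its derivative in $w$ is $-2\beta\int_{z-w}^{z+w}s^{-\gamma}ds$, which is negative and bounded away from zero. By Taylor's formula, uniformly for $\beta\in(1,2]$, the difference above has the sign of

$$\theta-g(\gamma)+O(\varepsilon^6),\qquad g(\gamma)=\frac{\Phi_{zz}}{2\Phi_w}=\frac{1+(2h+1)^{-\gamma}-2(2h+2)^{-\gamma}}{2\int_1^{2h+1}s^{-\gamma}\,ds}.$$

The function $g$ is smooth on $[0,1]$ and positive on $(0,1]$, with $g(0)=0$ and $g'(0)>0$.

Take $\theta=g(\gamma_0)+\varepsilon^2$ in zone $-3$ and $\theta=g(\gamma_0)-\varepsilon^2$ in zone $-1$, both rounded to multiples of $\varepsilon^4$. Call the first port of zone $-3$ and the second port of zone $-1$ *intended*. Two facts follow.

- If $|\lambda|\le1$, both intended ports are strictly better than their alternatives.
- If, for some $\beta\in(1,2]$, both are at least as good as their alternatives, then $|g(\gamma)-g(\gamma_0)|\le2\varepsilon^2$. By the properties of $g$, this gives $|\gamma-\gamma_0|=O(\varepsilon^2)$, and so $|\lambda|\le pU$.

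Let $T_R$ consist of the intended ports, the ports of zones $-2$ and $0$, and the ports selected by the path $R$. Let $|\lambda|\le pU$. By Lemmas A.2 and A.3, an optimal set that uses the intended ports equals $T_R$ for a path of excess at most

$$O^*(\varepsilon^2)(1+\lambda^2)\le(1+\lambda^2)/p^2.\tag{6}$$

Together with the first fact, this proves assertion 2.

#### A.3.4. The validation table

For each marked vertex, put in $V$ copies of the two objects adjacent to its port, with their classes exchanged. The classifier of $T_R$ misclassifies both copies if it uses that port, and exactly one of them otherwise.

Next, take every object before zone $0$ and the first object after it. All the sets $T_R$ give such an object the same label. Put $k+1$ copies of the object in $V$, with that label. These copies cause no errors for any $T_R$, which proves assertion 1.

For assertion 3, we show that merging two adjacent intervals with a common most frequent class never increases the cost. Put

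$$J(x,x')=(x+x')^\beta-x^\beta-x'^\beta=\beta(\beta-1)\,xx'\int_0^1\!\!\int_0^1(sx+s'x')^{\beta-2}\,ds\,ds' .$$

Since $\beta\le2$, the ratio $J(x,x')/(xx')$ is nonincreasing in both variables. Let the intervals have class counts $(x,y)$ and $(x',y')$, and sizes $n_1$ and $n_2$. Merging them changes the cost by

$$J(n_1,n_2)-2J(x,x')-2J(y,y')\le-\frac{J(n_1,n_2)}{n_1n_2}\,(x-y)(x'-y')\le0 .$$

Now let $T$ be $\beta$-optimal with at most $k$ errors. It must label correctly every object that was copied $k+1$ times. Hence $T$ contains the intended ports and the ports of zones $-2$ and $0$. Each of its other cutpoints before zone $0$ separates intervals with the same label, so deleting these cutpoints gives another optimal set.

In that set, neither intended port can be profitably exchanged for its alternative. The second fact of Section A.3.3 gives $|\lambda|\le pU$. Statement (6), applied to $T$, now proves assertion 3.

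The table $S$ has $O(L\varepsilon^{-10})$ objects and $V$ has $O((k+1)\varepsilon^{-10})$ objects. Both numbers are $p^{O(1)}$. Every rounding in the construction leaves slack, so it suffices to evaluate powers and logarithms to $O(\log^2p)$ bits. The construction therefore takes polynomial time. □
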